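# Exact analysis of the identifiability of input synchrony from voltage histograms for conductance-based neurons with instantaneous synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large subthreshold fluctuations of cortical neurons have been attributed to synchrony among their synaptic inputs. For all-or-none-conductance-based neurons, Becker *et al.* computed stationary voltage moments from the law of the synchronous events. We study the inverse problem: which properties of that law are determined by the exact stationary voltage distributions, or histograms, at $n$ holding currents? We assume instantaneous synapses, a passive membrane with known parameters, and holding potentials between the reversal potentials. For compound Poisson inputs with event sizes below any prescribed bound, we show that a continuous linear statistic of the input that ignores null events is determined if and only if it is a combination of synaptic efficacies of order at most $n-1$. In this class, three currents are thus necessary and sufficient to determine the efficacy that measures the correlation between excitation and inhibition, and no finite number determines the input. Distinct inputs with identical histograms occur arbitrarily close to every compound Poisson input with bounded events. By contrast, a single nondegenerate histogram determines the input among those with finitely many synapses of fixed but unknown weights. The same holds within a class of infinite-size limits with bounded events, which includes independent beta-process drives.

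## I. Introduction

The membrane voltage of a cortical neuron in an awake animal fluctuates by several millivolts, and its distribution is often skewed [1]. Becker *et al.* showed that weak synchrony among the synaptic inputs can account for the size of these fluctuations [2]. They modeled synchrony by a compound Poisson process whose jumps record how much excitation and inhibition arrive together, and they computed the exact voltage mean and variance of an all-or-none-conductance-based (AONCB) neuron. Moments of all orders were obtained in [3]. These results predict the voltage from the input. An experimenter faces the converse task, with the injected current as the main control.

Several methods address that task under simplifying assumptions. The VmD method fits Gaussian laws to histograms taken at two currents and returns the means and variances of two independent conductances [4,5]. Cumulants of the voltage can reveal higher-order correlations among inputs that have a single sign and sum linearly [6]. Neither method says what histograms can determine in principle.

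The closest mathematical results concern generalized Ornstein–Uhlenbeck processes, of which the AONCB voltage is an instance. Behme and Lindner proved that the stationary law often determines one of the two driving Lévy processes when the other is known and independent of it. They also showed that uniqueness fails when dependence is allowed [7]. Their uniqueness results do not cover a neuron receiving both excitation and inhibition, for which the two drivers are unknown and dependent. A neuron also provides a whole family of stationary laws, one for each holding current.

Here, we ask exactly what $n$ members of this family determine. Our main result lists all the continuous linear statistics, ignoring null events, that they determine among compound Poisson inputs with a given bound on event sizes (Theorem 1). The list is finite dimensional and does not grow as the bound shrinks. The proof constructs distinct inputs with exactly the same $n$ histograms, near any given bounded compound Poisson input (Theorem 2). We then show that the structural assumptions of [2] reverse the answer. One nondegenerate histogram suffices among inputs with finitely many synapses (Theorem 3), and among a class of bounded infinite-size limits (Theorem 4). To our knowledge, these results are new.

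Our analysis has three caveats. First, synapses and synchrony are instantaneous. Second, as in [2], we ignore spike generation. Third, a histogram means an exact stationary law, so our results concern identifiability rather than estimation from finite data. Table I lists the main notations, and the proofs are in the appendices.

**Table I. Main notations.**

| Symbol | Meaning |
|---|---|
| $u$ | holding potential |
| $W$, $\theta$ | size and effective reversal potential of an event |
| $g=(x,q)$ | event viewed as the map $v\mapsto x+qv$, with $y=1-x-q$ |
| $\Delta$, $\Delta_R$, $\Delta^\circ$ | all events, events of size at most $R$, mixed events |
| $\nu$ | input, i.e., rate measure of events |
| $m_{jk}$ | efficacy of order $j+k$ |
| $\mu_{\nu,u}$ | stationary voltage law |

## II. Stochastic modeling and analysis

### A. Synaptic events as affine maps

We use the AONCB model of [2] in the limit of instantaneous synapses. Time is measured in units of the membrane time constant $\tau$, and voltage is rescaled so that the inhibitory and excitatory reversal potentials are $0$ and $1$. Between events, $\dot V=u-V$. The holding potential $u$ is the rescaled value of $V_{\rm L}+I/G$, where $V_{\rm L}$ and $G$ are the leak potential and conductance, and $I$ is the injected current. We assume throughout that $u$ is known and that $0<u<1$.

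An event is a pair $(W_{\rm e},W_{\rm i})$ of nonnegative dimensionless conductance jumps. Its size is $W=W_{\rm e}+W_{\rm i}$ and its effective reversal potential is $\theta=W_{\rm e}/W$. By the Marcus rule of [2], it moves the voltage from $v$ to

$$
gv=x+qv=v+x(1-v)-yv, \tag{1}
$$

where $q=e^{-W}$, $x=\theta(1-q)$, and $y=(1-\theta)(1-q)$.

We identify the event with the point $g=(x,q)$ of the affine group $\{q>0\}$. The product is composition:

$$
x_{gh}=x_g+q_gx_h,\qquad y_{gh}=y_g+q_gy_h,\qquad q_{gh}=q_gq_h. \tag{2}
$$

In particular, sizes add. Events form the triangle $\Delta=\{x\ge0,\ y\ge0,\ q>0\}$, whose vertex $\mathrm{id}=(0,1)$ is the null event. Events of size at most $R$ form a compact triangle $\Delta_R$. Mixed events form the open set $\Delta^\circ=\{x>0,\ y>0,\ q>0\}$. By Eq. (2), a product of events is mixed as soon as one factor is.

### B. Synchronous inputs and their efficacies

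An *input* is a measure $\nu$ on $\Delta\setminus\{\mathrm{id}\}$ with $\int(1-q)\,d\nu<\infty$. Events arrive as a Poisson process with intensity $dt\,\nu(dg)$, and $\nu$ does not depend on $u$. Finite measures are the compound Poisson inputs. In the notation of [2], they are $\nu=b\tau p_{\rm ei}$, where $b$ is the event rate and $p_{\rm ei}$ is the jump distribution. Infinite measures arise in infinite-size limits. Excitation and inhibition are independent when $\nu(\Delta^\circ)=0$.

We define the *efficacies* of order $j+k\ge1$ by

$$
m_{jk}=\int x^jy^k\,d\nu. \tag{3}
$$

These extend the efficacies of [2], where $a_{{\rm e},1}=m_{10}$, $a_{{\rm i},1}=m_{01}$, and the crosscorrelation efficacy is $c_{\rm ei}=m_{11}/2$. Together, the efficacies determine $\nu$, because they give all the moments of the finite measure $(x+y)\nu$ on a bounded set.

### C. Stationary histograms and twin inputs

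Let $t_j>0$ be the ages of the past events $g_j$, and let $Q(t)=e^{-t}\prod_{t_j<t}q_j$. The stationary voltage is

$$
V=V_0+uB,\qquad V_0=\sum_jQ(t_j)x_j,\qquad B=\int_0^\infty Q(t)\,dt. \tag{4}
$$

Here $0<B\le1$, $0<V<1$, and the pair $(V_0,B)$ does not depend on $u$. We call the law $\mu_{\nu,u}$ of $V$ the *histogram*. It is *nondegenerate* if it is not a point mass.

By stationarity, every $f\in C^1[0,1]$ satisfies

$$
\mathbb E\big[(u-V)f'(V)\big]+\int\mathbb E\big[f(gV)-f(V)\big]\,\nu(dg)=0. \tag{5}
$$

For $f(v)=v^d$, Eq. (5) expresses $\big(d+\int(1-q^d)\,d\nu\big)\mathbb E[V^d]$ in terms of lower moments. This triangular recursion is equivalent to that of [3]. It shows that Eq. (5) for polynomials characterizes $\mu_{\nu,u}$ among laws on $[0,1]$. It also shows that histograms converge weakly whenever all efficacies converge.

Subtracting two instances of Eq. (5) gives our basic criterion. With $V\sim\mu_{\nu,u}$, we have $\mu_{\nu',u}=\mu_{\nu,u}$ if and only if

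$$
\int\mathbb E\big[f(gV)-f(V)\big]\,(\nu'-\nu)(dg)=0 \tag{6}
$$

for all polynomials $f$. In that case Eq. (6) holds for all $f\in C^1[0,1]$.

From now on, fix distinct holding potentials $u_1,\dots,u_n\in(0,1)$. Two inputs are *twins* if their histograms agree at every $u_j$. A quantity is *determined* within a class of inputs if it takes equal values on any two twins in that class.

## III. Identifiability from voltage histograms

### A. Each additional holding current determines one more order of efficacies

A linear statistic $\int F\,d\nu$ is the mean rate at which the quantity $F(g)$ accumulates over events. Mean conductances, conductance covariances, and efficacies all have this form.

**Theorem 1.** *Let $R>0$, and let $F$ be continuous on $\Delta_R$ with $F(\mathrm{id})=0$. Within the class of compound Poisson inputs with event sizes at most $R$, the $n$ histograms determine $\int F\,d\nu$ if and only if $F$ is a polynomial in $(x,y)$ of degree at most $n-1$.*

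Sufficiency is a short moment argument and holds among all inputs (Appendix A). It follows that infinitely many holding potentials determine any input. At low orders the inversion is explicit. Writing $\bar v=\mathbb E[V]$, the formulas of [2] read

$$
\bar v=\frac{u+m_{10}}{1+m_{10}+m_{01}},\qquad
\mathbb V[V]=\frac{m_{20}(1-\bar v)^2-2m_{11}\bar v(1-\bar v)+m_{02}\bar v^2}{2(1+m_{10}+m_{01})-(m_{20}+2m_{11}+m_{02})}. \tag{7}
$$

Two points fix the line $u\mapsto\bar v$, and three points fix the parabola $\bar v\mapsto\mathbb V[V]$.

The substance of Theorem 1 is necessity. A histogram contains infinitely many moments, and one might expect the higher ones to compensate for a missing current. The theorem shows that they cannot. For instance, two complete histograms do not determine $c_{\rm ei}$, however small the events are known to be.

### B. Twin inputs occur near every bounded compound Poisson input

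Necessity follows from a stronger, local statement. We write $\|\cdot\|$ for the total variation norm.

**Theorem 2.** *Let $\nu_0$ be a compound Poisson input, possibly zero, with event sizes at most $r>0$. Let $R>2n^2r$ and $\delta>0$. Suppose that $F$ is continuous on $\Delta_R$ and does not coincide on $\Delta_{R-2n^2r}$ with a polynomial of degree at most $n-1$. Then there are twins $\nu,\nu'$ with event sizes at most $R$ such that*

$$
\|\nu-\nu_0\|<\delta,\qquad\|\nu'-\nu_0\|<\delta,\qquad\int F\,d\nu\ne\int F\,d\nu'.
$$

The proof has three steps. First, each holding potential defines an operator on functions of the event, and these operators commute. Their product yields signed perturbations of $\nu$ that satisfy Eq. (6) at all $n$ potentials (Appendix B). Second, such perturbations may assign negative rates to events that $\nu$ does not contain. We remove these negative rates with a barrier function (Appendix C). Third, we vary the input to show that only polynomials annihilate all the resulting perturbations (Appendix D).

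The twins obtained in this way are close to each other. If larger events are allowed, twins can be very different.

**Proposition 1.** *Let $R>\ln(n+1)$ and $\delta>0$. For every sufficiently small $\lambda>0$, there are probability laws $p^\pm$ on $\Delta_R$ and a set $U$ such that $\lambda p^+$ and $\lambda p^-$ are twins, $p^+(U)>1-\delta$, and $p^-(U)<\delta$.*

The proof is in Appendix E.

### C. One histogram suffices for finitely many synapses

A neuron with finitely many synapses of fixed weights can receive only finitely many distinct events. Its input is therefore finitely supported, whatever the pattern of synchrony.

**Theorem 3.** *Two finitely supported inputs with the same nondegenerate histogram at one holding potential are equal.*

Neither the number of synapses nor their weights need be known, and exchangeability is not required. The reason is that the leak makes the histogram vanish faster than any power at one edge of its support. The images of the histogram under distinct events are then linearly independent (Appendix F).

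Consider the independent and the maximally correlated beta-binomial models of [2], with spiking correlations $0<\rho_{\rm e},\rho_{\rm i}<1$. Their purely excitatory events have sizes $w_{\rm e},2w_{\rm e},\dots,K_{\rm e}w_{\rm e}$, and similarly for inhibition. One histogram thus determines the weights $w_{\rm e/i}$ and the synapse numbers $K_{\rm e/i}$. It then determines the rates $r_{\rm e/i}\tau$ and the correlations $\rho_{\rm e}$, $\rho_{\rm i}$, and $\rho_{\rm ei}$.

This uniqueness is not uniform in the number of synapses. For $j+k\ge n$, Theorem 1 provides twins on $\Delta_R$ with different values of $m_{jk}$. Approximate each twin with $K$ synapses of each type and weight $R/K$. At each event, let these synapses activate independently with probabilities $W_{\rm e}/R$ and $W_{\rm i}/R$. By the law of large numbers, all efficacies converge as $K\to\infty$. We obtain two sequences of finite exchangeable inputs whose $n$ histograms have the same limits, while their values of $m_{jk}$ have different limits.

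### D. One histogram suffices for beta-process drives

The infinite-size limit considered in [2] is a beta process, with jump intensity proportional to $w^{-1}(1-w/\Omega)^{\beta-1}$ on $(0,\Omega)$. To include it, let $\mathcal T$ be the class of inputs such that:

1. event sizes are bounded;
2. $\int W^\gamma\,d\nu<\infty$ for every $\gamma>0$;
3. all mixed events have the same effective reversal potential, which need not be known.

This class contains independent excitatory and inhibitory beta processes, proportional ones, and the sum of a drive of each kind.

**Theorem 4.**

*(a) Two inputs in $\mathcal T$ with the same nondegenerate histogram at one holding potential are equal.*

*(b) Among all inputs with independent excitation and inhibition, bounded or not, two histograms determine the input. One histogram does not.*

The proof is in Appendix G. The counterexample in (b) consists of compound Poisson inputs with exponential tails. Boundedness therefore cannot be dropped from (a).

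## IV. Discussion

### A. Identifiability analysis

The problem resembles tomography. When events are rare, the voltage sits near $u$, and the histogram reveals the projection $g\mapsto x+qu$ of the input. Finitely many projections do not determine a density, because a product of directional derivatives is invisible in each of the corresponding directions [8]. Appendix B extends this classical construction to arbitrary event rates. The new difficulty is that the operators are nonlocal and depend on the unknown input, so that positivity is no longer automatic.

In Theorems 3 and 4(a), both inputs must belong to the stated class. Indeed, let $\nu$ be any compound Poisson input. Consider the affine map produced by the recent history, going back to and including the latest event but no further than a fixed time, and let $\sigma$ be its law. This map sends an independent copy of $V$ to a copy of $V$. By Eq. (6), $\nu+t\sigma$ has the same histogram as $\nu$ at the given potential for all $t>0$. This stopping-time device is familiar from random walks on groups [9].

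### B. Biophysical relevance

Protocols with two holding currents usually assume that excitation and inhibition are independent. Within our model, Theorem 4(b) shows that two currents then suffice without any Gaussian approximation. Without independence, Theorem 1 shows that a third current is needed to determine $c_{\rm ei}$. Means and variances are then enough, by Eq. (7).

Spiking correlations are expressed in [2] through moments of $(W_{\rm e},W_{\rm i})$. These moments are not polynomial statistics of $(x,y)$, so no finite number of histograms determines them exactly in the class of Theorem 1. For small events the ambiguity is slight. For example, $m_{11}\le\int W_{\rm e}W_{\rm i}\,d\nu\le e^Rm_{11}$ for inputs on $\Delta_R$.

### C. Limitations of the approach

A first limitation is that our one-histogram proofs use the extreme tails of the voltage law. They do not provide practical estimators. A second is that we do not quantify how far apart twins with small events can be, since Proposition 1 uses large events at low rates. A third is that histograms discard temporal order, so our negative results do not apply to methods that use the full trace. Finally, Eq. (6) relies on the Markov property of the voltage, which fails for finite synaptic durations and for jittered synchrony.

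## Appendix A: Efficacies of order less than $n$

Let $\nu,\nu'$ be twins, and let $e_{jk}$ be the differences of their efficacies. Suppose that $e_{jk}=0$ for $1\le j+k<d$. Expand $(gv)^d-v^d$ in powers of the increment $x(1-v)-yv$. All powers below $d$ integrate to zero against $\nu'-\nu$. Thus Eq. (6) becomes

$$
\mathbb E[Q_d(V)]=0,\qquad Q_d(v)=\sum_{j+k=d}\binom dj e_{jk}(1-v)^j(-v)^k. \tag{A1}
$$

If $Q_d\ne0$, then $u\mapsto\mathbb E[Q_d(V_0+uB)]$ is a nonzero polynomial of the same degree, because $B>0$. For $d<n$, it cannot vanish at $u_1,\dots,u_n$. Hence $Q_d=0$. The polynomials $(1-v)^jv^{d-j}$ are linearly independent, so all $e_{jk}$ of order $d$ vanish. Induction on $d$ proves sufficiency in Theorem 1. ∎

## Appendix B: Perturbations that preserve $n$ histograms

Let $\nu$ be a compound Poisson input with bounded events. Derivatives and the Lebesgue measure $dg$ refer to the coordinates $(x,q)$. For smooth $\Phi$ on the affine group, define

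$$
M_u\Phi(g)=u\,\partial_x\Phi(g)-\partial_q\Phi(g)+\frac1q\int\big[\Phi(gh)-\Phi(g)\big]\,\nu(dh).
$$

These operators have two properties.

First, let $f$ be a polynomial, let $V\sim\mu_{\nu,u}$, and set $H(g)=\mathbb E[f(x+qV)]$. Then $qM_uH(g)$ is the left side of Eq. (5) for the test function $f\circ g$. Hence $M_uH=0$. Constants are also annihilated.

Second, $\Phi(gh)=\Phi(x+qx_h,qq_h)$, so $\partial_x$ commutes with $M_0$. Since $M_u=M_0+u\partial_x$, all the operators $M_u$ commute.

It follows that $P_\nu=M_{u_1}\cdots M_{u_n}$ annihilates $H-H(\mathrm{id})$ for each of the $n$ holding potentials. Let $P_\nu^*$ be its adjoint with respect to $dg$. Then Eq. (6) gives the following.

**Lemma 1.** *Let $\zeta\in C_c^\infty(\Delta^\circ)$. If the measure $\nu+(P_\nu^*\zeta)\,dg$ is nonnegative, it is a twin of $\nu$.*

To compute the adjoint, write

$$
(\psi\star\nu)(g)=\int\psi(gh^{-1})\,\nu(dh),\qquad gh^{-1}=(x-qx_h/q_h,\ q/q_h),
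$$

and let $\psi\star\nu^k$ denote $k$ iterations of this operation. The map $g\mapsto gh$ has Jacobian $q_h$, so

$$
M_u^*=-u\,\partial_x+\partial_q+T_\nu,\qquad T_\nu\psi=q^{-1}\big(\psi\star\nu-\|\nu\|\psi\big). \tag{B1}
$$

The operator $T_\nu$ depends linearly on $\nu$. If $\nu$ is carried by $\Delta_\rho$, then $P_\nu^*\zeta$ is smooth and supported in $(\operatorname{supp}\zeta)\Delta_{n\rho}\subset\Delta^\circ$. In particular, the measure in Lemma 1 is carried by genuine events.

We also need a lower bound. Write $|\psi|_m=\sum_{a+b\le m}|\partial_x^a\partial_q^b\psi|$, which is a function of $g$.

**Lemma 2.** *Let $\nu$ be carried by $\Delta_\rho$, with $\|\nu\|\le\Lambda$. Let $\zeta\in C_c^\infty(\Delta^\circ)$ be nonnegative and supported in $\Delta_{R-n\rho}$. Then, for a constant $C$ that depends only on $n$, $R$, and $\Lambda$,*

$$
P_\nu^*\zeta\ \ge\ \zeta\star\nu^n-C\sum_{k=0}^{n-1}|\zeta|_n\star\nu^k. \tag{B2}
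$$

*Proof.* Write $M_u^*=D_u+J$, where $J\psi=q^{-1}(\psi\star\nu)$ and $D_u$ is a first-order differential operator. Expand $P_\nu^*$ into $2^n$ products. All the functions that occur are supported in $\Delta_R$, where $1\le q^{-1}\le e^R$. In particular, $J^n\zeta\ge\zeta\star\nu^n$.

The map $g\mapsto gh^{-1}$ is linear in $(x,q)$, with coefficients bounded by $e^R$. For $m\le n$, we therefore have $|D_u\psi|_m\le C|\psi|_{m+1}$ and $|J\psi|_m\le C|\psi|_m\star\nu$. A product with $k<n$ factors $J$, applied to $\zeta$, is thus bounded in absolute value by a constant times $|\zeta|_n\star\nu^k$. ∎

## Appendix C: Restoring positivity

Fix $r>0$ and $R>2n^2r$, and set $S=R-n^2r$. We use the following objects.

- $\nu_1$ is a finite input on $\Delta_r$ that dominates a positive multiple of Lebesgue measure on $\Delta_r$.
- $O$ is an open disc whose closure $N_0$ lies in $\Delta^\circ\cap\Delta_r$.
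- $N_1=N_0\Delta_{(n-1)r}$, which is a compact subset of $\Delta^\circ\cap\Delta_{nr}$.
- $\nu_2$ is a finite input with compact support in $\Delta^\circ\cap\Delta_{nr}$ that dominates Lebesgue measure on $N_1$.
- $\mathcal O=O\Delta\cap\{W<S\}$, which is an open subset of $\Delta^\circ$.

By Eq. (2), $g\Delta$ is the set of events with $x\ge x_g$ and $y\ge y_g$. Both inequalities are strict on $g\Delta^\circ$. Approximating $g\in N_0$ by points of $O$, we obtain

$$
N_0\Delta^\circ\subset O\Delta. \tag{C1}
$$

We first build a barrier function. Outside $N_0$, its derivatives are dominated by the mass that jumps in from smaller events.

**Lemma 3.** *Let $\mathcal K\subset\mathcal O$ be compact and let $A>0$. There are a constant $A'$ and a nonnegative $\zeta\in C_c^\infty(\Delta^\circ)$, supported in $\Delta_S$ and positive on $\mathcal K$, such that*

$$
A|\zeta|_n\le\zeta\star\nu_1^m+A'\mathbf 1_{N_0},\qquad m=1,\dots,n. \tag{C2}
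$$

*Proof.* A finite sum of functions satisfying Eq. (C2) also satisfies it, with a larger $A'$. By compactness, it suffices to treat $\mathcal K=\{g\}$.

Write $g=g_0h^\ell$, with $g_0\in O$ and $h\in\Delta_r$. This is possible because any event is the $\ell$-th power of the event with the same $\theta$ and size $W/\ell$. Set $g_j=g_0h^j$ for $0\le j\le\ell$. All these points lie in $\mathcal O$.

Every neighborhood of every point of $\Delta_r$ has positive $\nu_1$-mass. Hence, if $\psi\ge0$ is continuous and $\psi(g')>0$, then $\psi\star\nu_1$ is positive on $g'\Delta_r$. Since $\mathrm{id}\in\Delta_r$, the same is true of $\psi\star\nu_1^m$ for every $m\ge1$.

Let $\zeta_0\ge0$ be smooth, with $\{\zeta_0>0\}=O$. Suppose that $j<\ell$ and that $\zeta_j\ge0$ has been chosen with $\zeta_j(g_j)>0$. The $n$ continuous functions $\zeta_j\star\nu_1^m$ then have a common positive lower bound on a neighborhood of $g_{j+1}$ in $\mathcal O$. Choose a smooth bump $\zeta_{j+1}\ge0$, compactly supported in that neighborhood and positive at $g_{j+1}$. Take its amplitude so small that

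$$
A|\zeta_{j+1}|_n\le\zeta_j\star\nu_1^m,\qquad m=1,\dots,n.
$$

Summing these inequalities shows that $\zeta=\zeta_0+\dots+\zeta_\ell$ satisfies Eq. (C2), with $A'=A\sup|\zeta_0|_n$. ∎

The next lemma confines the negative part of the perturbation to $N_1$, where $\nu_2$ can absorb it.

**Lemma 4.** *Let $\mathcal K\subset\mathcal O$ be compact and nonempty. There are $\zeta\in C_c^\infty(\Delta^\circ)$, supported in $\Delta_S$, and positive constants $c,C_1,\epsilon_0$ such that, for $\nu=\nu_1+\epsilon\nu_2$ with $0<\epsilon\le\epsilon_0$,*

$$
P_\nu^*\zeta\ \ge\ c\,\mathbf 1_{\mathcal K}-C_1\mathbf 1_{N_1}. \tag{C3}
$$

*Proof.* Let $N_2$ be the union of the sets $N_0E_1\cdots E_k$ with $1\le k\le n-1$, where each $E_i$ is $\Delta_r$ or $\operatorname{supp}\nu_2$, and at least one is $\operatorname{supp}\nu_2$. This set is compact, and it is empty if $n=1$. It lies in $O\Delta$ by Eq. (C1). Its events have size at most $r+(n-1)nr\le n^2r<S$. Thus $N_2\subset\mathcal O$, and we may enlarge $\mathcal K$ to contain $N_2$.

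Take $C$ from Lemma 2, with $\rho=nr$ and $\Lambda=\|\nu_1\|+\|\nu_2\|$. Take $\zeta$ from Lemma 3, with $A=2nC$. Neither choice depends on $\epsilon\le1$.

For $k<n$, apply $\star\,\nu^k$ to Eq. (C2) with $m=n-k$. Since $\nu_1\le\nu$,

$$
2nC\,|\zeta|_n\star\nu^k\ \le\ \zeta\star\nu^n+A'\,\mathbf 1_{N_0}\star\nu^k.
$$

Inserting these bounds into Eq. (B2) gives

$$
P_\nu^*\zeta\ \ge\ \tfrac12\,\zeta\star\nu_1^n-\frac{A'}{2n}\sum_{k=0}^{n-1}\mathbf 1_{N_0}\star\nu^k.
$$

Now substitute $\nu=\nu_1+\epsilon\nu_2$ in the sum and expand. The terms without $\nu_2$ are bounded and supported in $N_1$. The other terms are $O(\epsilon)$ and supported in $N_2$. For a constant $C_1$ independent of $\epsilon$, we obtain

$$
P_\nu^*\zeta\ \ge\ \tfrac12\,\zeta\star\nu_1^n-C_1\mathbf 1_{N_1}-C_1\epsilon\,\mathbf 1_{N_2}.
$$

Since $\zeta>0$ on $\mathcal K$, the number $c=\frac14\min_{\mathcal K}\zeta\star\nu_1^n$ is positive. As $N_2\subset\mathcal K$, Eq. (C3) follows with $\epsilon_0=\min(1,c/C_1)$. ∎

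## Appendix D: Characterization of the determined statistics

*Proof of Theorem 2.* Suppose that $\int F\,d\nu$ agrees on all pairs of twins that are carried by $\Delta_R$ and lie within $\delta$ of $\nu_0$. We show that $F$ is a polynomial of degree less than $n$ on the open triangle $U=\Delta^\circ\cap\{W<R-2n^2r\}$.

Fix a nonzero $\varphi\in C_c^\infty(U)$. Choose the disc $O$ so close to $\mathrm{id}$ that $\operatorname{supp}\varphi\subset O\Delta$. Then $\mathcal K=(\operatorname{supp}\varphi)\Delta_{n^2r}$ is a compact subset of $\mathcal O$. For $h\in\Delta^\circ\cap\Delta_r$ and $s>0$, set

$$
\nu_1=\nu_0+\tfrac\delta2\,\mathbf 1_{\Delta_r}\,dg,\qquad
\nu_2=\mathbf 1_{N_1}\,dg+s\,\delta_h,\qquad
\nu=\nu_1+\epsilon\nu_2,
$$

where $\delta_h$ is the unit mass at $h$. Let $\zeta$ be given by Lemma 4, and let $0<\epsilon\le\epsilon_0$.

The function $P_\nu^*\varphi$ is bounded and supported in $\mathcal K$. For small $\kappa>0$, Eq. (C3) therefore gives $P_\nu^*(\zeta+\kappa\varphi)\ge-C_1\mathbf 1_{N_1}$. Moreover, $\nu\ge\epsilon\mathbf 1_{N_1}dg$. For $0<t\le\epsilon/C_1$, the two measures

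$$
\nu+t\,P_\nu^*\zeta\,dg\qquad\text{and}\qquad\nu+t\,P_\nu^*(\zeta+\kappa\varphi)\,dg
$$

are thus nonnegative. They are twins by Lemma 1, and they are carried by $\Delta_{S+n^2r}=\Delta_R$. They lie within $\delta$ of $\nu_0$ if $\epsilon$, and then $t$, is small enough. Hence

$$
\int F\,P^*_{\nu_1+\epsilon\nu_2}\varphi\;dg=0\qquad\text{for all small }\epsilon>0.
$$

By Eq. (B1), the left side is a polynomial in $\epsilon$. Its coefficient of $\epsilon^n$ gives $\int F\,T_{\nu_2}^n\varphi\,dg=0$. This holds for every $s>0$, and the coefficient of $s^n$ gives

$$
\int F\,T_{\delta_h}^n\varphi\;dg=0\qquad\text{for all }h\in\Delta^\circ\cap\Delta_r. \tag{D1}
$$

Take $h=(\theta\omega,1-\omega)$, with $0<\theta<1$ and small $\omega>0$, and write $\partial_\theta=\theta\partial_x-\partial_q$. For smooth $\psi$,

$$
\frac{T_{\delta_h}\psi(g)}{\omega}=\frac{\psi(gh^{-1})-\psi(g)}{q\omega}
=-\frac1{1-\omega}\int_0^1(\partial_\theta\psi)\Big(g-\frac{z\,q\,\omega}{1-\omega}\,(\theta,-1)\Big)\,dz.
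$$

Iterating this formula shows that $\omega^{-n}T_{\delta_h}^n\varphi\to(-\partial_\theta)^n\varphi$ uniformly as $\omega\to0$, with supports in $\mathcal K$. Equation (D1) then gives $\int F\,\partial_\theta^n\varphi\,dg=0$.

This identity is polynomial in $\theta$ and holds for every $\varphi$. All distributional derivatives of $F$ of order $n$ therefore vanish on the connected set $U$. So $F$ is a polynomial of degree less than $n$ on $U$, and by continuity on $\Delta_{R-2n^2r}$. This contradicts the hypothesis on $F$. ∎

*Necessity in Theorem 1.* Suppose that $\int F\,d\nu$ is determined. Apply Theorem 2 with $\nu_0=0$ and any $r<R/(2n^2)$. On $\Delta_{R-2n^2r}$, the function $F$ is a polynomial of degree less than $n$ in $(x,q)$, and hence in $(x,y)$. This polynomial cannot depend on $r$. Letting $r\to0$ and using continuity completes the proof. ∎

## Appendix E: Twins with distant jump distributions

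Choose distinct numbers $q_0,\dots,q_n$ in $(e^{-R},1/(n+1))$. Given laws $\mu_1,\dots,\mu_n$ on $[0,1]$, let $X_k\sim\mu_k$ be independent. For a permutation $\pi$ of $\{0,\dots,n\}$, define

$$
g_\pi v=q_{\pi(0)}v+\sum_{k=1}^nq_{\pi(k)}X_k.
$$

Since $\sum_jq_j<1$, this is a random event in $\Delta_R$. Let $p^+$ be its law when $\pi$ is uniform among even permutations, and $p^-$ its law when $\pi$ is uniform among odd ones.

Let $X_0\sim\mu_j$ be independent of the other variables. Exchanging $X_0$ and $X_j$ preserves their joint law, and it amounts to composing $\pi$ with a transposition. Hence $g_\pi X_0$ has the same law under $p^+$ as under $p^-$.

For fixed $\lambda>0$, consider the map $(\mu_k)_k\mapsto(\mu_{\lambda p^+,u_k})_k$. By Sec. II C, it is weakly continuous on the compact convex set of $n$-tuples of laws on $[0,1]$. It has a fixed point by the Schauder–Tychonoff theorem. At a fixed point, Eq. (6) shows that $\lambda p^+$ and $\lambda p^-$ are twins.

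As $\lambda\to0$, all efficacies tend to zero, so $\mu_k\to\delta_{u_k}$ for any choice of fixed points. The laws $p^\pm$ then converge weakly to laws carried by the points $\big(\sum_kq_{\pi(k)}u_k,\ q_{\pi(0)}\big)$, with $\pi$ even or odd, respectively. Because the $u_k$ are distinct, a coincidence between two of these points imposes a nontrivial linear equation on $(q_0,\dots,q_n)$. Choose the $q_j$ to avoid these finitely many equations. A small neighborhood $U$ of the even points then satisfies $p^+(U)\to1$ and $p^-(U)\to0$. This proves Proposition 1. ∎

## Appendix F: Edge of the histogram and finitely many synapses

**Lemma 5.** *Let $\mu=\mu_{\nu,u}$ and $v_-=\min\operatorname{supp}\mu$.*

*(i) For $\nu$-almost every $g$, we have $g(\operatorname{supp}\mu)\subset\operatorname{supp}\mu$.*

*(ii) Suppose that $\nu$ is carried by $\Delta_R$ and that $v_-<u$. Then $\mathcal M(s)=\mathbb E[(V-v_-)^{-s}]$ is finite for all $s>0$. Moreover, $\mathcal M(s+1)\le Ce^{Rs}\mathcal M(s)$, with $C$ independent of $s$.*

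*Proof.* (i) Take a smooth $f\ge0$ on $\mathbb R$ whose zero set is $\operatorname{supp}\mu$. Both $f$ and $f'$ vanish on that set, so Eq. (5) reads $\int\mathbb E[f(gV)]\,\nu(dg)=0$. The claim follows by continuity of $f\circ g$.

(ii) Set $Y=V-v_-+\epsilon$, and take $f\in C^1[0,1]$ equal to $(v-v_-+\epsilon)^{-s}$ on $[v_-,1]$. By (i), $gv_-\ge v_-$ for almost every $g$, so $f(gV)\le q^{-s}f(V)$. Also, $q^{-s}-1\le sWe^{Rs}$. Equation (5) gives

$$
(u-v_-)\,\mathbb E[Y^{-s-1}]\le\Big(1+e^{Rs}\!\int W\,d\nu\Big)\mathbb E[Y^{-s}].
$$

By Jensen's inequality, $\mathbb E[Y^{-s-1}]\ge\mathbb E[Y^{-s}]^{1+1/s}$. Hence $\mathbb E[Y^{-s}]$ is bounded uniformly in $\epsilon$. Both claims follow by monotone convergence as $\epsilon\to0$. ∎

The next proof adapts an endpoint argument from the theory of refinement equations [10,11].

*Proof of Theorem 3.* Let $\mu$ be the common histogram. Since it is nondegenerate, its support extends below $u$ or above $u$. The reflection $v\mapsto1-v$ exchanges excitation and inhibition, so we may assume that $v_-<u$. Set $\Gamma(t)=\mu([v_-,v_-+t])$. Then $\Gamma(t)>0$ for $t>0$, and Lemma 5 gives $\Gamma(t)\le\mathcal M(s)t^s$ for every $s>0$.

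Suppose that the inputs differ. Then Eq. (6) gives a finite relation $\sum_jc_j\operatorname{Law}(g_jV)=0$, with nonzero coefficients and distinct events, one of which may be $\mathrm{id}$. Let $z=\min_jg_jv_-$. The events attaining this minimum have distinct slopes, which we label $q_1<\dots<q_\ell$. Evaluating the relation on $(-\infty,z+t]$ for small $t>0$ yields

$$
\sum_{j=1}^\ell c_j\,\Gamma(t/q_j)=0.
$$

For $\ell=1$, this contradicts $\Gamma>0$. For $\ell\ge2$, monotonicity gives $\Gamma(t/q_1)\le C\,\Gamma(t/q_2)$ for all small $t$. With $a=q_1/q_2<1$ and $t_0$ small, iteration gives $\Gamma(a^kt_0)\ge C^{-k}\Gamma(t_0)$ for all $k$. This contradicts $\Gamma(t)\le\mathcal M(s)t^s$ once $a^s<1/C$. ∎

## Appendix G: Infinite-size limits and independent drives

*Proof of Theorem 4(a).* Let $\nu,\nu'\in\mathcal T$ be carried by $\Delta_R$ and have the same nondegenerate histogram $\mu$. Write $\eta=\nu'-\nu$.

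*Purely inhibitory events.* If neither input has such events, these parts already agree. Otherwise, Lemma 5(i) gives $qv_-\ge v_-$ for some $q<1$. Thus $v_-=0$, and Lemma 5(ii) applies.

We may then use $f(v)=v^{-s}$, with $s\ge1$, in Eq. (6). Indeed, the increments of $(v+\epsilon)^{-s}$ under $g$ are at most $sWe^{(s+1)R}v^{-s-1}$ in absolute value, so dominated convergence applies as $\epsilon\to0$. A purely inhibitory event contributes exactly $(e^{sW}-1)\mathcal M(s)$.

All the other events of either input have $\theta\ge\theta_0$, for some $\theta_0>0$. For them, $gv\ge\min(v,\theta_0)$ and $|gv-v|\le W$. Since $\mu([0,\theta_0])>0$, we also have $\mathbb E[\min(V,\theta_0)^{-s}]\le C\mathcal M(s)$, with $C$ independent of $s$. Hence, for $0<\gamma<1$,

$$
\big|\mathbb E[f(gV)-f(V)]\big|\le C\min\{\mathcal M(s),\,sW\mathcal M(s+1)\}\le C'\mathcal M(s)\,(sWe^{Rs})^\gamma.
$$

Let $k(w)$ be the $\eta$-mass of the purely inhibitory events of size greater than $w$. This function is integrable on $(0,R)$, and these events contribute $s\mathcal M(s)\int_0^Re^{sw}k(w)\,dw$ to Eq. (6). Dividing by $s\mathcal M(s)$ and using condition 2 in the definition of $\mathcal T$, we obtain

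$$
\Big|\int_0^Re^{sw}k(w)\,dw\Big|\le C_\gamma\,e^{\gamma Rs},\qquad s\ge1. \tag{G1}
$$

We conclude as in the classical theorem on bounded moments [12]. The function $\Psi(s)=\int_{\gamma R}^Re^{s(w-\gamma R)}k(w)\,dw$ is entire, of exponential type, and bounded for $\operatorname{Re}s\le0$. By Eq. (G1), it is also bounded on the positive real axis. The Phragmén–Lindelöf principle in the two right quadrants shows that it is bounded everywhere, and hence constant. It tends to zero as $s\to-\infty$, so it vanishes. Therefore $k=0$ almost everywhere on $(\gamma R,R)$. Letting $\gamma\to0$ shows that the purely inhibitory parts agree. By reflection, so do the purely excitatory parts.

*Mixed events.* Let $\theta$ and $\theta'$ be the reversal potentials of the mixed parts of $\nu$ and $\nu'$. If either part is zero, we may take $\theta=\theta'$.

Suppose that $\theta=\theta'$, and use $f(v)=(v-\theta)^{2d}$ in Eq. (6). Since $\mathbb E[f(V)]>0$, we get $\int(1-q^{2d})\,d\eta=0$ for all $d$. All moments of $q^2$ under the finite signed measure $(1-q^2)\eta$ therefore vanish. As $q$ determines an event with given $\theta$, we conclude that $\eta=0$.

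It remains to exclude $\theta<\theta'$ with both mixed parts nonzero. Take $f\in C^1[0,1]$ that is strictly increasing on $[\theta,\theta']$ and constant on each side. Mixed events of $\nu$ never increase $f$, and those of $\nu'$ never decrease it. By Eq. (6), both contributions must vanish.

Iterating Lemma 5(i) for $\nu'$ shows that $\theta'\in\operatorname{supp}\mu$. Applying the same lemma to $\nu$ then shows that $\mu((\theta,\theta'))>0$. On this interval, the mixed events of $\nu$ strictly decrease $f$. Their contribution is therefore negative, which is a contradiction. ∎

*Proof of Theorem 4(b).* For independent excitation and inhibition, Eq. (A1) reduces to

$$
e_{d0}\,\mathbb E[(1-V)^d]+(-1)^de_{0d}\,\mathbb E[V^d]=0.
$$

By Eq. (4), the ratio $\mathbb E[V^d]/\mathbb E[(1-V)^d]$ is strictly increasing in $u$. Two holding potentials therefore force $e_{d0}=e_{0d}=0$. By induction, all efficacies agree, and so do the inputs.

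To see that one histogram is not enough, let $k_{\rm e}(w)$ and $k_{\rm i}(w)$ be the rates of excitatory and inhibitory events larger than $w$. By Fubini's theorem, a density $p$ satisfies Eq. (5) if

$$
(u-v)p(v)+\int_0^vp(z)\,k_{\rm e}\Big(\ln\frac{1-z}{1-v}\Big)dz-\int_v^1p(z)\,k_{\rm i}\Big(\ln\frac zv\Big)dz=0. \tag{G2}
$$

Take $p(v)\propto v^{\alpha-1}(1-v)^{\beta-1}$, with $\alpha,\beta>1$. For $t\ge0$, set

$$
k_{\rm e}(w)=\alpha\big[(1-u)e^{-(\beta-1)w}+te^{-(\alpha+\beta)w}\big],\qquad
k_{\rm i}(w)=\beta\big[ue^{-(\alpha-1)w}+te^{-(\alpha+\beta)w}\big].
$$

Direct integration shows that the two integrals in Eq. (G2) equal $[(1-u)v+tv(1-v)]p(v)$ and $[u(1-v)+tv(1-v)]p(v)$, respectively. Thus Eq. (G2) holds for every $t$, and all these inputs have the same beta histogram at $u$. The cancellation of the terms in $t$ is the stick-breaking invariance of the beta law [13]. ∎
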